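# Mean Value Theorems for Discontinuous Tangentially Convex Functions: A Sharp Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
An everywhere tangentially convex function of $n\ge 2$ variables may be discontinuous. This does not affect the mean value theorem on a segment, but it does affect Rolle's theorem on a ball and the Clarke–Ledyaev inequality between a point and a compact convex set. The main result identifies all the bounds on the decreasing rearrangement of the norm of the tangential subdifferential under which these two theorems hold with no semicontinuity assumption. In particular, they hold if that norm is locally in weak $L^n$, although the function need not then be locally bounded. For every bound violating the criterion they fail, even approximately, for Gâteaux differentiable functions that are $C^1$ outside one point. As an application, under the criterion the tangential subdifferential takes every value near each point of discontinuity.

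**Keywords** Mean value theorem · Rolle's theorem · Tangential convexity · Tangential subdifferential · Gâteaux differentiability · Decreasing rearrangement

**Mathematics Subject Classification** 26B05 · 49J52 · 46E30

## 1 Introduction

Tangential convexity, a notion due to Pshenichnyi [15] and named by Lemaréchal [12], only involves limits along rays. A function which has this property at every point of $\mathbb{R}^n$ is continuous on each line, but for $n\ge2$ it need not be semicontinuous. J. E. Martínez-Legaz [14] proved a Rolle type theorem on an interval and a mean value equality on a segment for continuous tangentially convex functions. His results can be improved in two ways.

First, continuity can be omitted if the function is tangentially convex on the whole segment, endpoints included, since the proofs only use continuity along that segment. Second, if continuity is kept, the segment can be replaced with a larger set. Thus a function vanishing on a sphere has a zero tangential subgradient inside it. Likewise, given a point $a$, a nonempty compact convex set $Y$ and a real number $r\le\inf_Y f-f(a)$, there are a point $z$ in the convex hull $[a,Y]$ of $\{a\}\cup Y$ and a tangential subgradient $z^*$ at $z$ such that

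$$\langle z^*,y-a\rangle\ge r\qquad\forall y\in Y. \tag{1}$$

Inequalities of this kind were discovered by F. H. Clarke and Yu. S. Ledyaev [4, 5]. They are known, in exact or approximate form, for lower semicontinuous functions; see [5] and, for the Gâteaux differentiable case, [6, Section 3.2]. Semicontinuity provides the minimizer on which the proofs rest.

This paper determines, in terms of the integrability of the subdifferential, how far the two improvements are compatible. Let $n\ge2$, and consider the everywhere tangentially convex functions for which the decreasing rearrangement of the norm of the subdifferential, on bounded sets, is dominated near $0$ by a given positive nonincreasing function $h$. By Theorem 15, Rolle's theorem on a ball holds for all of them if and only if

$$\liminf_{u\to0^+}\;u^{-\frac1{n(n-1)}}\int_0^u h(v)\,v^{-\frac{n-2}{n-1}}\,dv<+\infty. \tag{2}$$

The same is true of (1), for each fixed pair $(a,Y)$ with $a\notin Y$ that does not lie on a line. Condition (2) allows weak $L^n$. It implies neither continuity nor the existence of global extrema on compact sets, but it yields enough *local* extrema.

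The closest earlier results appear to be continuity theorems for Sobolev functions. E. M. Stein [16] showed that a gradient in the Lorentz space $L^{n,1}$ gives continuity. For weakly monotone functions, that is, those obeying a weak maximum and minimum principle, $L^n$ suffices by a theorem of J. J. Manfredi [13], and so do certain larger Orlicz spaces [2, 11]. These theorems concern a suitable representative of a function defined almost everywhere, and they do not extend to weak $L^n$, as $x_1/\|x\|$ shows. Lemma 7 below adapts the slicing argument of that theory (see also [8]), and reaches (2) by exploiting continuity along rays. The counterexamples use the classical device of hiding a discontinuity in a curved cusp; see [3] for its history and [7] for recent counterexamples on Gâteaux derivatives. Here the cusp has to be fitted to an arbitrary $h$ violating (2), while the direction of the gradient is kept under control.

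Section 2 fixes the terminology. Section 3 proves that (2) is sufficient, and Section 4 that it is necessary. Section 5 draws some consequences, among them a criterion for automatic continuity.

## 2 Preliminaries

Throughout, $n\ge2$, $m:=n-1$, and $U\subseteq\mathbb{R}^n$ is open. The closed Euclidean ball with center $x$ and radius $r$ is denoted by $B(x;r)$, the cube $x+[-r,r]^n$ by $Q(x;r)$, and the boundary of a set by $\operatorname{bd}$. Lebesgue measure, in the dimension indicated by the context, is written $|\cdot|$, and $\omega$ is the measure of the unit ball of $\mathbb{R}^m$.

**Definition 1** [12, 15] A function $f:U\to\mathbb{R}$ is tangentially convex on $U$ if, at each $x\in U$, the directional derivatives
$$f'(x,d):=\lim_{t\to0^+}\frac{f(x+td)-f(x)}t\qquad(d\in\mathbb{R}^n)$$
exist in $\mathbb{R}$ and $f'(x,\cdot)$ is convex. Its tangential subdifferential $\partial_Tf(x)$ is then the nonempty compact convex set whose support function is $f'(x,\cdot)$.

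For such a function, set
$$g_f(x):=\max\{\|x^*\|:x^*\in\partial_Tf(x)\}=\max_{\|d\|=1}|f'(x,d)|.$$
If $f$ is Gâteaux differentiable, then $g_f=\|\nabla f\|$. Three standard facts will be used.

First, $f$ is continuous along lines. Hence it is separately continuous, and therefore Borel. It follows that $g_f$ is Borel, since a countable dense set of directions suffices to compute it.

Second, a continuous function on an interval whose right derivative is everywhere finite and integrable is an indefinite integral of that derivative [9]. Hence, for every segment $[x,y]\subseteq U$,
$$|f(y)-f(x)|\le\|y-x\|\int_0^1g_f(x+t(y-x))\,dt. \tag{3}$$

Third, Fermat's rule holds: if $f-\langle z^*,\cdot\rangle$ has a local extremum at $z\in U$, then $z^*\in\partial_Tf(z)$. This is clear for a minimum. At a maximum one has $f'(z,\cdot)\le\langle z^*,\cdot\rangle$, which forces $\partial_Tf(z)=\{z^*\}$.

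For a bounded open set $V\subseteq U$, the decreasing rearrangement of $g_f$ on $V$ is
$$h_{f,V}(v):=\inf\{\tau\ge0:|\{x\in V:g_f(x)>\tau\}|\le v\}\qquad(v>0).$$
It satisfies $|\{h_{f,V}>\tau\}|=|\{x\in V:g_f(x)>\tau\}|$ for all $\tau\ge 0$. For a nonincreasing function $h:\,]0,+\infty[\,\to[0,+\infty[$ and $u>0$, put
$$J_h(u):=\frac1m\int_0^uh(v)\,v^{\frac1m-1}dv=\int_0^{+\infty}\min\{u,|\{h>\tau\}|\}^{1/m}\,d\tau, \tag{4}$$
where the second equality follows from Fubini's theorem.

**Definition 2** The function $h$ is admissible if it satisfies (2), that is, if
$$\liminf_{u\to0^+}u^{-1/(nm)}J_h(u)<+\infty.$$
A function $f:U\to\mathbb{R}$ is admissible on $U$ if it is tangentially convex on $U$ and each point of $U$ has a bounded open neighborhood $V\subseteq U$ for which $h_{f,V}$ is admissible.

**Definition 3** Given a positive nonincreasing $h$, the class $\mathcal T_h$ consists of the tangentially convex functions $f$ on $\mathbb{R}^n$ such that, for each bounded open set $V$, one has $h_{f,V}(v)\le h(v)$ for all sufficiently small $v>0$.

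If $h$ is admissible, so is every member of $\mathcal T_h$.

**Remark 4** For $h(v)=Kv^{-1/n}$ one has $J_h(u)=nKu^{1/(nm)}$. Thus a tangentially convex $f$ is admissible whenever $g_f$ is locally in weak $L^n$, and in particular whenever $g_f\in L^n_{loc}$. On the other hand, $J_h(u)\ge h(u)u^{1/m}$, so $h$ is not admissible if $v^{1/n}h(v)\to+\infty$ as $v\to0^+$.

Admissibility is much weaker than membership in weak $L^n$. To see this, choose recursively a decreasing sequence $u_k\in\,]0,1/k[$ with $(a_1+\dots+a_{k-1})u_k^{1/n}\le1$, and $v_k\in\,]0,u_k[$ so small that $a_k:=2^{-k}u_k^{1/(nm)}v_k^{-1/m}$ satisfies $a_k^{m+1/k}v_k\ge1$. Then $h:=\sum_ka_k\mathbf 1_{]0,v_k]}$ satisfies $J_h(u_k)\le2u_k^{1/(nm)}$, but it belongs to no $L^p$ with $p>n-1$.

**Example 5** An admissible function need not be locally bounded. Let $x_k:=(2^{-k},4^{-k},0,\dots,0)$. Since points have zero $n$-capacity, there are smooth functions $\varphi_k$, supported in the disjoint balls $B(x_k;4^{-k}/10)$, with $\varphi_k(x_k)=k$ and $\int\|\nabla\varphi_k\|^n\le2^{-k}$. Each ray from the origin meets only finitely many of these balls. Hence $\sum_k(-1)^k\varphi_k$ is Gâteaux differentiable on $\mathbb{R}^n$ and has its gradient in $L^n$, but near the origin it is bounded neither above nor below.

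## 3 A Mean Value Theorem without Continuity

The first task is to find a substitute for the Weierstrass extreme value theorem. It rests on two lemmas. The first one is akin to the result that functions continuous along lines are of the first Baire class [1, 17].

**Lemma 6** *If $f$ is tangentially convex on $U$, then $U$ is a countable union of relatively closed sets to each of which $f$ has a continuous restriction.*

*Proof* Let $E_k$ be the set of those $x$ such that $B(x;1/k)\subseteq U$ and the unit vectors $d$ satisfying
$$|f(x+td)-f(x)|\le kt\qquad\forall t\in[0,1/k] \tag{5}$$
form a set of normalized surface measure greater than $1-2^{-n-1}$. This set of vectors is Borel, because it suffices to check (5) for rational $t$. The sets $E_k$ increase. They cover $U$, since for fixed $x$ and $d$ condition (5) holds for all large $k$.

Let $x,y\in E_k$ with $0<\rho:=\|x-y\|\le1/(2k)$. The points of $B(x;2\rho)$ whose direction from $x$ violates (5) form a set of measure less than $|B(x;\rho)|/2$, and the same holds with $y$ in place of $x$. As $B(x;\rho)\subseteq B(y;2\rho)$, some $z\in B(x;\rho)$ lies in neither of these two sets. Therefore
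$$|f(x)-f(y)|\le k\|z-x\|+k\|z-y\|\le3k\|x-y\|. \tag{6}$$

If $y\in U$ is in the closure of $E_k$, then $y\in E_j$ for some $j\ge k$. Applying (6) to $E_j$, we see that $f(x)\to f(y)$ as $x\to y$ within $E_k$. Hence the Lipschitz estimate in (6) extends to all pairs of points in the relative closure of $E_k$ at distance less than $1/(2k)$. These closures are the required sets. □

The second lemma says that admissible functions are peripherally continuous in the sense of [10]. It is the only place in this section where (2) is used directly.

**Lemma 7** *If $f$ is admissible on $U$, $x\in U$ and $\delta>0$, then there are arbitrarily small $r>0$ such that $|f-f(x)|<\delta$ on $\operatorname{bd}Q(x;r)$.*

*Proof* We may assume that $x=0$, $f(0)=0$ and $\delta<1$. Put $\varphi:=\min\{|f|,1\}$. There are a neighborhood $V$ of $0$, a constant $K$ and a sequence $u_j\to0^+$ such that $h:=h_{f,V}$ satisfies $J_h(u_j)\le Ku_j^{1/(nm)}$. Given $\theta\in\,]0,1[$, define $s=s_j$ by $\theta^ms^n=u_j$, and put $w:=\theta s$, so that $sw^m=u_j$. We take $j$ so large that $Q(0;3s)\subseteq V$.

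For $r\in\,]s,2s[$, let $S_r:=\{y\in Q(0;3s):y_1=r\}$, and let $\mu_r(\tau)$ be the $m$-dimensional measure of $\{y\in S_r:g_f(y)>\tau\}$. Let $z$ belong to the face $z_1=r$ of $Q(0;r)$, and let $\Delta\subseteq S_r$ be the $m$-dimensional disc with center $z$ and radius $w$. We average the inequality $\varphi(z)\le|f(y)-f(z)|+\varphi(y)$ over $y\in\Delta$. Using (3) and polar coordinates, we obtain
$$\varphi(z)\le\frac1{m\omega}\int_\Delta\frac{g_f(y)}{\|y-z\|^{m-1}}\,dy+\frac1{\omega w^m}\int_{S_r}\varphi .$$
Among the sets $A\subseteq\Delta$ of a given measure, the integral of $\|y-z\|^{1-m}$ is largest on a disc centered at $z$, so it is at most $m\omega(|A|/\omega)^{1/m}$. Applying this to the sets $A=\Delta\cap\{g_f>\tau\}$, and writing $N:=\max\{1,\omega^{-1/m}\}$, we get
$$\varphi(z)\le M(r):=N\int_0^{+\infty}\min\{w^m,\mu_r(\tau)\}^{1/m}d\tau+\frac1{\omega w^m}\int_{S_r}\varphi .$$
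This bound does not depend on the point $z$ of the face.

The function $t\mapsto\min\{w^m,t\}^{1/m}$ is concave and nondecreasing, and $\int_s^{2s}\mu_r(\tau)\,dr\le|\{h>\tau\}|$. Hence Jensen's inequality and (4) yield
$$\frac1s\int_s^{2s}M(r)\,dr\le Ns^{-1/m}J_h(u_j)+\frac1{\omega\theta^ms^n}\int_{Q(0;3s)}\varphi\le NK\theta^{1/n}+\frac1{\omega\theta^m}\int_{Q(0;3)}\varphi(sy)\,dy .$$
Since $f$ is continuous along rays, the last integral tends to $0$ as $j\to\infty$, by dominated convergence.

The same estimate applies to each of the $2n$ faces. Choose $\theta$ with $2nNK\theta^{1/n}<\delta$. Then, for all large $j$, the sum of the $2n$ bounds has mean value less than $\delta$ on $]s_j,2s_j[$. It is therefore less than $\delta$ for some $r$ in that interval. □

**Proposition 8** *Let $f$ be admissible on $U$, $C\subseteq U$ be nonempty and compact, and $\psi:C\to\mathbb{R}$ be lower semicontinuous. Let $\Phi:C\to\mathbb{R}$ be either $f+\psi$ or $-f+\psi$. Then, for every real $\lambda>\inf_C\Phi$, there is a local minimizer $z$ of $\Phi$ relative to $C$ with $\Phi(z)<\lambda$.*

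*Proof* Put $\Phi_\lambda:=\min\{\Phi,\lambda\}$, and let $D$ be the set of points of $C$ at which $\Phi_\lambda$ is not lower semicontinuous. If $D=\emptyset$, any global minimizer of $\Phi_\lambda$ will do.

Assume that $D\ne\emptyset$. By Lemma 6 and Baire's theorem, there is an open set $O$ meeting the closure $\overline D$ such that the restriction of $f$ to $\overline D\cap O$ is continuous. The restriction of $\Phi_\lambda$ to $\overline D\cap O$ is then lower semicontinuous. Pick $x\in D\cap O$ and a real number $\alpha$ with
$$\liminf_{y\to x,\ y\in C}\Phi_\lambda(y)<\alpha<\Phi_\lambda(x).$$
In particular, $\alpha<\lambda$. Call a cube $Q$ good if $\Phi>\alpha$ on $C\cap\operatorname{bd}Q$. By Lemma 7 and the lower semicontinuity of $\psi$, each $y\in C$ with $\Phi(y)>\alpha$ is the center of arbitrarily small good cubes.

Take a good cube $Q_0\subseteq O$ centered at $x$, so small that $\Phi_\lambda>\alpha$ on $\overline D\cap Q_0$. Take also a point $x_1\in C\cap Q_0$ with $\Phi_\lambda(x_1)<\alpha$; then $x_1\notin\overline D$. The compact set $\overline D\cap Q_0$ is therefore covered by the interiors of finitely many good cubes $Q_1,\dots,Q_l$, none of which contains $x_1$. The set
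$$C':=(C\cap Q_0)\setminus\bigcup_{i=1}^l\operatorname{int}Q_i$$
is compact, contains $x_1$ and does not meet $D$. Hence $\Phi_\lambda$ attains its minimum over $C'$ at some $z$, and $\Phi(z)=\Phi_\lambda(z)<\alpha$. As $Q_0,\dots,Q_l$ are good, $z$ lies on none of their boundaries. Thus $C'$ is a neighborhood of $z$ in $C$, and on it we have $\Phi\ge\Phi_\lambda\ge\Phi(z)$. □

A Rolle type theorem follows at once.

**Corollary 9** *Let $f$ be admissible on $U$, and let $G$ be a nonempty bounded open set with $\overline G\subseteq U$. If $f=0$ on $\operatorname{bd}G$, then $0\in\partial_Tf(z)$ for some $z\in G$.*

*Proof* This is obvious if $f$ vanishes on $G$. Otherwise Proposition 8 applies to $f$ or $-f$, with $C=\overline G$, $\psi=0$ and $\lambda=0$. The point it provides belongs to $G$, and Fermat's rule concludes the proof. □

So does the multidirectional inequality. The passage from a minimizer to (1) is the argument of Clarke and Ledyaev [5, 6], for which a local minimizer is enough.

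**Theorem 10** *Let $f$ be admissible on $U$, and let $a\in\mathbb{R}^n$ and a nonempty compact convex set $Y$ satisfy $[a,Y]\subseteq U$. For every real $r\le\inf_Yf-f(a)$, there exist $z\in[a,Y]$ and $z^*\in\partial_Tf(z)$ such that (1) holds.*

*Proof* On $C:=[a,Y]$, define
$$\psi(z):=\min\{-rt:t\in[0,1],\ z\in a+t(Y-a)\}.$$
The pairs $(z,t)$ occurring here form a compact set, so the minimum is attained and $\psi$ is lower semicontinuous. Let $\Phi:=f+\psi$. We claim that $\Phi$ has a local minimizer $z$ on $C$ for which $\psi(z)$ is attained at some $t<1$.

If $\inf_C\Phi<f(a)$, Proposition 8 gives a local minimizer $z$ with $\Phi(z)<f(a)$. The value $t=1$ is then excluded, as it would give $z\in Y$ and $\Phi(z)=f(z)-r\ge f(a)$. If $\inf_C\Phi\ge f(a)$, then $z=a$ and $t=0$ have the required properties, because $\psi(a)\le0$.

For $y\in Y$ and $0<\tau\le1-t$, the convexity of $Y$ gives $z+\tau(y-a)\in a+(t+\tau)(Y-a)$. Hence $\psi(z+\tau(y-a))\le\psi(z)-r\tau$, and local minimality implies that $f'(z,y-a)\ge r$. By the minimax theorem,
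$$\max_{z^*\in\partial_Tf(z)}\ \min_{y\in Y}\,\langle z^*,y-a\rangle=\min_{y\in Y}f'(z,y-a)\ge r.\qquad\square$$

## 4 Sharpness of the Integrability Condition

Both counterexamples of this section are built from a ridge of constant height whose width shrinks to zero. Points of $\mathbb{R}^n$ are written $(s,q)\in\mathbb{R}\times\mathbb{R}^m$, with $\rho:=\|q\|$, and $t_+:=\max\{t,0\}$. In Lemmas 11 and 12 and Propositions 13 and 14, $h$ is a positive nonincreasing function which is **not** admissible. In particular, $h(v)\to+\infty$ as $v\to0^+$.

**Lemma 11** *For every $\epsilon\in\,]0,1[$ there exist $\sigma\in\,]0,\epsilon[$, a $C^1$ function $c:\mathbb{R}\to[0,\epsilon]$, and a function $b:\,]-\infty,2\sigma[\,\times\mathbb{R}^m\to[0,1]$, depending only on $(s,\rho)$ and $C^1$ outside the origin, with the following properties.*

(a) *The function $c$ vanishes outside $]0,3\sigma[$, and $|c'|\le\epsilon$.*

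(b) *If $b(s,q)>0$, then $s>0$ and $\rho<c(s)/2$. Moreover, $b=1$ near each point $(s,0)$ with $0<s<2\sigma$.*

(c) *For $\rho>0$, one has $|\partial_sb|\le-\epsilon\,\partial_\rho b$ and $b(1-b)\le-\partial_\rho b$.*

(d) *For every $\tau>0$, one has $|\{\|\nabla b\|>\epsilon\tau\}|\le|\{h>\tau\}|$.*

*Proof* Put $\eta:=\epsilon/\max\{24,2\omega\}$ and $H(v):=\eta\int_1^2h(tv/\eta)\,dt$. The function $H$ is continuous, positive and nonincreasing, and
$$\eta\,h(2v/\eta)\le H(v)\le\eta\,h(v/\eta).$$
By the first inequality, $H$ is not admissible. By the second one,
$$|\{H>\eta\tau\}|\le\eta\,|\{h>\tau\}|. \tag{7}$$

Let $s_k:=2^{-k}$. There is a strictly decreasing sequence of positive numbers $v_k$, defined for large $k$, such that
$$\frac{v_k}{s_k^n}\to0\qquad\text{and}\qquad\frac1m\int_{v_{k+1}}^{v_k}H(v)v^{\frac1m-1}dv\ge3s_k^{1/m}. \tag{8}$$
Indeed, if $J_H\equiv+\infty$, it suffices to choose each $v_{k+1}$ small enough. Otherwise, define $v_k$ by $J_H(v_k)=3s_k^{1/m}/(1-2^{-1/m})$. The second condition then holds with equality, and the first one follows from $v_k^{-1/(nm)}J_H(v_k)\to+\infty$.

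Put $w_k:=(v_k/s_k)^{1/m}$, so that $w_k/s_k\to0$, and
$$\gamma_k(\rho):=H(v_{k+1}+s_k\rho^m),\qquad R_k:=\big((v_k-v_{k+1})/s_k\big)^{1/m}\le w_k.$$
By a change of variable and (8),
$$\int_0^{R_k}\gamma_k=\frac{s_k^{-1/m}}m\int_{v_{k+1}}^{v_k}H(v)(v-v_{k+1})^{\frac1m-1}dv\ge3.$$
Let $r_k\in\,]0,R_k[$ satisfy $\int_0^{r_k}\gamma_k=2$. Since $\gamma_k$ is nonincreasing and $\int_{r_k}^{R_k}\gamma_k\ge1$, we have $\gamma_k\ge1/w_k$ on $[0,r_k]$.

Now define
$$p_k(s,q):=2-2\Big(\frac s{s_k}-\frac32\Big)^2-\int_0^\rho\gamma_k .$$
The set $\{p_k>0\}$ is contained in $Z_k:=\{s_k/2<s<5s_k/2,\ \rho<r_k\}$, and no point belongs to more than three of the sets $Z_k$. If $k_0$ is large enough, then for all $k\ge k_0$ we have, at the points of $Z_k$ with $\rho>0$,
$$-\partial_\rho p_k=\gamma_k\ge1,\qquad|\partial_sp_k|\le\frac4{s_k}\le\frac{4w_k}{s_k}\gamma_k\le\epsilon\gamma_k. \tag{9}$$
Fix a $C^1$ function $\zeta:\mathbb{R}\to[0,1]$ which equals $1$ on $[1/2,5/2]$ and $0$ outside $]1/4,3[$. Set
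$$\sigma:=s_{k_0},\qquad c(s):=2\sum_{k\ge k_0}w_k\zeta(s/s_k),\qquad P:=\sum_{k\ge k_0}(p_k)_+^2,\qquad b:=1-(1-P)_+^2 .$$

At most four terms of $c$ are nonzero at any point. Since $w_k/s_k\to0$, both $c(s)/s$ and $c'(s)$ tend to $0$ as $s\to0$, so $c$ is $C^1$. For the same reason, (a) and the bounds $c\le\epsilon$ and $\sigma<\epsilon$ hold if $k_0$ is large enough.

If $b(s,q)>0$, then $(s,q)$ lies in some $Z_k$ with $k\ge k_0$, so $s>0$ and $\rho<w_k\le c(s)/2$. If $0<s<2\sigma$, then $s\in[s_k,2s_k]$ for some $k\ge k_0$, and $p_k(s,0)\ge3/2$. This proves (b). It follows that $b$ is locally constant near each point of its domain, other than the origin, at which $s\le0$ or $\rho=0$. Near the remaining points, $P$ is a finite sum of $C^1$ functions. Thus $b$ is $C^1$ outside the origin.

It remains to prove (c) and (d). Where $P\ge1$, we have $b=1$ and $\nabla b=0$. Where $P<1$ and $\rho>0$, all the numbers $(p_k)_+$ are less than $1$, and
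$$\nabla b=4(1-P)\sum_{k\ge k_0}(p_k)_+\nabla p_k .$$
Hence (9) gives the first inequality in (c), as well as
$$-\partial_\rho b\ge4(1-P)P\ge P(2-P)(1-P)^2=b(1-b).$$
It also gives $\|\nabla p_k\|\le2\gamma_k$ on $Z_k$. So a point at which $\|\nabla b\|>\epsilon\tau\ge24\eta\tau$ belongs to $Z_k\cap\{\gamma_k(\rho)>\eta\tau\}$ for some $k$. The substitution $v=v_{k+1}+s_k\rho^m$ shows that this set has measure at most
$$2\omega\,|\{v\in\,]v_{k+1},v_k[\,:H(v)>\eta\tau\}|.$$
These intervals are disjoint, so (d) follows by summing over $k$ and using (7). □

The ridge is now bent, so that every ray from the origin initially avoids it. Given a unit vector $e\in\mathbb{R}^m$, put
$$\beta(s,q):=b(s,q-c(s)e).$$

**Lemma 12** *Let $f_0:\mathbb{R}^n\to\mathbb{R}$ and $\kappa:\mathbb{R}\to\mathbb{R}$ be $C^1$, with $\kappa=0$ on $[\sigma,+\infty[$ and $|\kappa|\le1/(4\epsilon)$ on $[0,\sigma]$. Let $f:=f_0+\kappa(s)\beta$, the product being $0$ for $s\ge\sigma$. Then $f$ is Gâteaux differentiable on $\mathbb{R}^n$ and $C^1$ outside the origin, $\nabla f(0)=\nabla f_0(0)$, and $f\in\mathcal T_h$. If $\kappa(0)\ne0$, then $f$ is discontinuous at the origin.*

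*Proof* By (b), $\beta(s,q)>0$ implies that $s>0$ and $0<\langle q,e\rangle<3c(s)/2$. Since $c(s)=o(s)$, the function $\beta$ vanishes on an initial segment of each ray from the origin. This gives the differentiability assertions. The last assertion holds because $\beta(s,c(s)e)=1$ for small $s>0$, whereas $\beta(0)=0$.

The map $(s,q)\mapsto(s,q-c(s)e)$ preserves measure, and its derivative has norm at most $2$. Hence, by (d), $|\{\|\nabla\beta\|>2\epsilon\tau\}|\le|\{h>\tau\}|$. On a bounded open set $V$, the terms of $\nabla f$ other than $\kappa\nabla\beta$ have a sum bounded in norm by some constant $K$. Therefore
$$|\{z\in V:\|\nabla f(z)\|>K+\tau/2\}|\le|\{h>\tau\}|\qquad\forall\tau>0.$$
For $\tau=h(v)$, the right hand side is at most $v$. Thus $h_{f,V}(v)\le K+h(v)/2$, which does not exceed $h(v)$ if $v$ is small. □

**Proposition 13** *There exists a Gâteaux differentiable $f\in\mathcal T_h$ which vanishes on the unit sphere and satisfies $\inf_{\mathbb{R}^n}\|\nabla f\|>0$. It is $C^1$ outside one point of the open unit ball, at which it is discontinuous.*

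*Proof* Apply Lemma 11 with $\epsilon=1/20$. Put $z_0:=(\sigma/2,0)$, $\kappa(s):=(\sigma-s)_+^2$ and
$$F(z):=1-\|z-z_0\|^2+\kappa(s)b(z)\qquad(z=(s,q)).$$
We first show that $\|\nabla F\|$ is bounded away from $0$ on $\mathbb{R}^n\setminus\{0\}$. For $\rho>0$ we have $\partial_\rho F\le-2\rho<0$, by (c). On the axis $\rho=0$, (b) gives $\partial_sF=-\sigma$ for $0<s\le\sigma$, and $\partial_sF=\sigma-2s$ for $s\notin[0,\sigma]$. In both cases $|\partial_sF|\ge\sigma$. So $\nabla F$ is continuous and nonzero outside the origin, and its norm tends to $+\infty$ at infinity.

It remains to exclude a sequence $z_j\to0$, off the axis, with $\nabla F(z_j)\to0$. Along such a sequence $\partial_\rho b\to0$, because $\kappa(0)>0$. By (c), also $\partial_sb\to0$ and $(1-2b)^2=1-4b(1-b)\to1$. But then
$$\partial_sF=\sigma-2s+\kappa'b+\kappa\,\partial_sb=\sigma(1-2b)+o(1)$$
does not tend to $0$, a contradiction.

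Take a $C^1$ function $\chi:\mathbb{R}^m\to[0,1]$ with $\chi=1$ for $\rho\le1/4$, $\chi=0$ for $\rho\ge1/2$, and $\|\nabla\chi\|\le5$. Define
$$\Psi(s,q):=(s,q-c(s)\chi(q)e),\qquad f:=F\circ\Psi.$$
At a point where $b\circ\Psi$ or $\beta$ is positive, one has $\rho<3\epsilon/2$, and hence $\chi=1$. So $b\circ\Psi=\beta$, and Lemma 12 applies with $f_0:=1-\|\Psi-z_0\|^2$. In particular, $f\in\mathcal T_h$, $f$ is discontinuous at the origin, and $\nabla f(0)=(\sigma,0)\ne0$.

The derivative of $\Psi$ differs from the identity by at most $6\epsilon<1/2$ in norm, and $\Psi(z)=0$ only for $z=0$. Therefore $\|\nabla f(z)\|\ge\frac12\|\nabla F(\Psi(z))\|$ for $z\ne0$, and $\inf\|\nabla f\|>0$.

Finally, $f(z)=1-\|z-z_0\|^2$ outside the set $\{0\le s\le3\sigma,\ \rho\le1/2\}$, which lies in the interior of $B(z_0;1)$. A translation completes the proof. □

**Proposition 14** *Let $Y\subseteq\mathbb{R}^n$ be compact and convex, let $a\notin Y$, and assume that $\{a\}\cup Y$ is not contained in a line. Then there exists a Gâteaux differentiable $f\in\mathcal T_h$, which is $C^1$ outside one point, such that*
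$$\inf_Yf-f(a)\ge1\qquad\text{and}\qquad\min_{y\in Y}\langle\nabla f(z),y-a\rangle\le-1\quad\forall z\in[a,Y].$$

*Proof* The linear span $L$ of $Y-a$ has dimension at least $2$, and the convex cone $\Gamma:=\{t(y-a):t>0,\ y\in Y\}$ has nonempty interior in $L$. Choose a unit vector $d\in L$ and $\alpha\in\,]0,1[$ with $L\cap B(d;\alpha)\subseteq\Gamma$. By separation, there is $\ell\in\mathbb{R}^n$ with $\langle\ell,y-a\rangle\ge1$ for all $y\in Y$. Put $\Lambda:=1+\max_{y\in Y}\langle\ell,y-a\rangle$, and apply Lemma 11 with
$$\epsilon<\min\{\alpha/2,\ 1/(4\Lambda),\ \operatorname{dist}(a,Y)/4\}.$$

The class $\mathcal T_h$ is invariant under isometries. After an orthogonal change of coordinates, we may thus assume that $d=(-1,0)$ and $(0,e)\in L$. After a translation, we may also assume that $a=(\sigma/2,c(\sigma/2)e)$. Then $a\in L$, so $[a,Y]\subseteq L$. Let $\kappa$ be a nonincreasing $C^1$ function equal to $\Lambda$ on $]-\infty,\sigma/2]$ and to $0$ on $[\sigma,+\infty[$, and set
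$$f(z):=-\langle\ell,z-a\rangle-\kappa(s)\beta(z).$$
By Lemma 12, $f$ belongs to $\mathcal T_h$ and has the stated regularity.

The product $\kappa\beta$ equals $\Lambda$ at $a$. It vanishes outside the set $\{0<s<\sigma,\ \rho<3\epsilon/2\}$, which has diameter less than $4\epsilon$, and hence it vanishes on $Y$. Therefore $f(a)=-\Lambda$ and $f\ge1-\Lambda$ on $Y$.

Let $z=(s,q)\in[a,Y]$. It suffices to find $p\in\Gamma$ with $\langle\nabla(\kappa\beta)(z),p\rangle\ge0$. Indeed, writing $p=t(y-a)$ with $t>0$ and $y\in Y$, we then get $\langle\nabla f(z),y-a\rangle\le-\langle\ell,y-a\rangle\le-1$.

If $z=0$ or $s\ge\sigma$, then $\nabla(\kappa\beta)(z)=0$. At any other point with $q=c(s)e$, (b) gives $\nabla(\kappa\beta)(z)=(\kappa'(s)\beta(z),0)$. In these cases $p=d$ will do. In the remaining case, put
$$\nu:=\frac{q-c(s)e}{\|q-c(s)e\|},\qquad p:=(-1,\,-c'(s)e-\epsilon\nu).$$
Since $z$, $d$ and $(0,e)$ belong to $L$, so does $p$. Moreover, $\|p-d\|\le2\epsilon<\alpha$, so $p\in\Gamma$. Evaluating the derivatives of $b$ at $(s,q-c(s)e)$ and using (c), we obtain
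$$\langle\nabla(\kappa\beta)(z),p\rangle=-\kappa'(s)\beta(z)+\kappa(s)\,(-\partial_sb-\epsilon\,\partial_\rho b)\ge0.\qquad\square$$

The main result can now be stated.

**Theorem 15** *Let $n\ge2$, and let $h:\,]0,+\infty[\,\to\,]0,+\infty[$ be nonincreasing. Fix a compact convex set $Y\subseteq\mathbb{R}^n$ and a point $a\notin Y$ such that $\{a\}\cup Y$ is not contained in a line. The following statements are equivalent.*

(i) *The function $h$ satisfies (2).*

(ii) *For every $f\in\mathcal T_h$ vanishing on the unit sphere, there exists $z$ with $\|z\|<1$ and $0\in\partial_Tf(z)$.*

(iii) *For every $f\in\mathcal T_h$ and every real $r\le\inf_Yf-f(a)$, there exist $z\in[a,Y]$ and $z^*\in\partial_Tf(z)$ such that (1) holds.*

*Proof* If (i) holds, then (ii) and (iii) follow from Corollary 9 and Theorem 10. If it does not, then Propositions 13 and 14 disprove (ii) and (iii), respectively. □

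## 5 Some Applications

The first consequence is that, on the Lebesgue scale, the critical exponent is the dimension.

**Corollary 16** *The conclusions of Corollary 9 and Theorem 10 hold for every tangentially convex function on $U$ for which $g_f$ is locally in weak $L^n$. Each of them fails for some Gâteaux differentiable function on $\mathbb{R}^n$ whose gradient belongs to $L^p_{loc}$ for all $p<n$.*

*Proof* The first assertion follows from Remark 4. For the second one, apply Propositions 13 and 14 to $h(v):=v^{-1/n}\log(2+1/v)$, which is not admissible by the same remark. □

Next, if nothing beyond tangential convexity is assumed, the one-dimensional setting of [14, Theorem 6] is the only one in which (1) is valid for a point outside $Y$.

**Corollary 17** *Let $Y\subseteq\mathbb{R}^n$ be nonempty, compact and convex, and let $a\notin Y$. The conclusion of Theorem 10 holds for all tangentially convex functions on $\mathbb{R}^n$ if and only if $[a,Y]$ is a segment.*

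*Proof* If $[a,Y]$ is a segment, the restriction of $f$ to it is continuous. The function $\Phi$ in the proof of Theorem 10 then has a global minimizer, and Proposition 8 is not needed. Otherwise, Proposition 14 gives a counterexample. □

By the argument of [14, Proposition 9], a tangentially convex function on $\mathbb{R}^n$ whose subgradients all lie in one ball is Lipschitz. For an admissible function to be continuous, it is enough that a single vector is never a subgradient. This follows from the next statement, which resembles the great Picard theorem.

**Proposition 18** *If $f$ is admissible on $U$ and discontinuous at $x\in U$, then*
$$\bigcup_{z\in V}\partial_Tf(z)=\mathbb{R}^n$$
*for every neighborhood $V\subseteq U$ of $x$.*

*Proof* Given $z^*\in\mathbb{R}^n$, choose the sign in $\Phi:=\pm(f-\langle z^*,\cdot\rangle)$ so that $\Phi$ is not lower semicontinuous at $x$. Take a real $\lambda$ with $\liminf_{y\to x}\Phi(y)<\lambda<\Phi(x)$. By Lemma 7, there is a cube $Q\subseteq V$ centered at $x$ with $\Phi>\lambda$ on $\operatorname{bd}Q$. Since $\inf_Q\Phi<\lambda$, Proposition 8 yields a local minimizer $z$ of $\Phi$ on $Q$ with $\Phi(z)<\lambda$. This point is interior to $Q$, so $z^*\in\partial_Tf(z)$ by Fermat's rule. □

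Condition (2) is optimal here, too.

**Corollary 19** *A positive nonincreasing function $h$ satisfies (2) if and only if every $f\in\mathcal T_h$ with $\bigcup_{z\in\mathbb{R}^n}\partial_Tf(z)\ne\mathbb{R}^n$ is continuous.*

*Proof* If (2) holds, apply Proposition 18. If it does not, the function of Proposition 13 is discontinuous and its gradient never vanishes. □

## References

1. Banakh, T., Maslyuchenko, O.: Linearly continuous functions and $F_\sigma$-measurability. Eur. J. Math. **6**, 37–52 (2020)
2. Carozza, M., Cianchi, A.: Continuity properties of weakly monotone Orlicz–Sobolev functions. arXiv:1711.11529 (2017)
3. Ciesielski, K.C., Miller, D.: A continuous tale on continuous and separately continuous functions. Real Anal. Exchange **41**, 19–54 (2016)
4. Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities. Proc. Amer. Math. Soc. **122**, 1075–1083 (1994)
5. Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space. Trans. Amer. Math. Soc. **344**, 307–324 (1994)
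6. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
7. Fabian, M., Kolář, J.: Derivative of inverse mapping and chain rule formulas for Gateaux derivatives, theorems and counter-examples. J. Convex Anal. **32**, 263–290 (2025)
8. Gehring, F.W.: Rings and quasiconformal mappings in space. Trans. Amer. Math. Soc. **103**, 353–393 (1962)
9. Hagood, J.W., Thomson, B.S.: Recovering a function from a Dini derivative. Amer. Math. Monthly **113**, 34–46 (2006)
10. Hamilton, O.H.: Fixed points for certain noncontinuous transformations. Proc. Amer. Math. Soc. **8**, 750–756 (1957)
11. Iwaniec, T., Koskela, P., Onninen, J.: Mappings of finite distortion: monotonicity and continuity. Invent. Math. **144**, 507–531 (2001)
12. Lemaréchal, C.: An introduction to the theory of nonsmooth optimization. Optimization **17**, 827–858 (1986)
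13. Manfredi, J.J.: Weakly monotone functions. J. Geom. Anal. **4**, 393–402 (1994)
14. Martínez-Legaz, J.E.: A mean value theorem for tangentially convex functions. Set-Valued Var. Anal. **31**, 13 (2023)
15. Pshenichnyi, B.N.: Necessary Conditions for an Extremum. Marcel Dekker, New York (1971)
16. Stein, E.M.: Editor's note: the differentiability of functions in $\mathbb{R}^n$. Ann. of Math. **113**, 383–385 (1981)
17. Zajíček, L.: A remark on functions continuous on all lines. Comment. Math. Univ. Carolin. **60**, 211–218 (2019)
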